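\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\bf Optimal Rates for Recovering the Neurons of Overparameterized Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often fitted with more hidden units than necessary, and a small risk then says much less about the weights. We determine how much it says for one-hidden-layer tanh networks with bounded parameters and $m$ redundant units. For $m\ge1$, the \L ojasiewicz exponent of the excess risk is exactly $2m+4$ when the inner weights are bounded away from zero, with or without biases. It is exactly $\max\{2m+4,4m\}$ for bias-free networks whose inner weights may vanish. We also find the minimax rate for estimating the neurons in Wasserstein distance. For $n$ Gaussian inputs in dimension $d\le n$ and bias-free units with inner weights bounded away from zero, the local rate is $(d/n)^{1/(2m+2)}+n^{-1/(4m+2)}$, and one estimator attains it for every $m$. In particular, recovering $k$ neurons to accuracy $\delta$, with no separation or rank assumption, takes of the order of $d\delta^{-2k}+\delta^{-(4k-2)}$ observations.
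\end{abstract}

\section{Introduction}
The weights of a trained neural network are used to select features, to prune units and to interpret predictions. All these uses assume that a network which is close to the truth as a function is also close in its parameters. This is delicate when the network has more units than it needs, because nearby neurons with outer weights of opposite signs can cancel to high order.

The qualitative theory is well developed. Sussmann (1992) \cite{sussmann} showed that a minimal tanh network is determined by its input-output map up to permutations and sign changes, and Fefferman (1994) \cite{fefferman} treated generic deep networks. Fukumizu (1996) \cite{fukumizu} proved that the Fisher information is nonsingular exactly at minimal networks. Petersen et al.\ (2021) \cite{petersen} showed that the map from weights to functions is not inverse stable in general. Recently, Bioli et al.\ (2026) \cite{bioli} proved inverse stability at a minimal tanh network among networks of the same width.

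Quantitative results are of two kinds. Recovery algorithms such as \cite{zhong,fornasier} come with explicit rates, but they require well-conditioned or incoherent neurons. Without such conditions, Dinh and Ho (2020) \cite{dinh} and Shen and Lin (2022) \cite{shen} analyze penalized estimators through the \L ojasiewicz inequality
\begin{equation}\label{eq:loj}
\dist(\theta,\Theta^*)^{\nu}\le C\norm{f_\theta-f_0}^2 ,
\end{equation}
where $\Theta^*$ is the set of parameters that realize the true function $f_0$. Their bounds and tuning parameters depend on $\nu$, whose value is left unspecified. To our knowledge, neither the smallest valid $\nu$ nor the minimax rate for the neurons has been determined for overparameterized tanh networks.

The corresponding theory for finite mixtures is sharp. Heinrich and Kahn (2018) \cite{heinrich} found the local minimax rate $n^{-1/(4m+2)}$ for univariate mixtures with $m$ redundant components, and Wu and Yang (2020) \cite{wu} obtained it for Gaussian mixtures by comparing moments. Doss et al.\ (2023) \cite{doss} showed that the rate for $k$ Gaussian components in $\R^d$ is $(d/n)^{1/4}+n^{-1/(4k-2)}$. These results concern positive weights. Clusters of signed spikes on the line have been studied in super-resolution \cite{batenkov}.

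This paper answers both questions for tanh networks with $k$ units, when the true network has $k_0\ge1$ units and $m=k-k_0$.
\begin{itemize}
\item For $m\ge1$, the smallest exponent in (\ref{eq:loj}) is $2m+4$ if the inner weights are bounded away from zero. For bias-free networks without this restriction it is $\max\{2m+4,4m\}$. Neither value depends on $d$ or $k_0$.
\item For Gaussian inputs and bias-free units with inner weights bounded away from zero, the minimax risk for the neurons in a neighborhood of $f_0$ has the order
$$(d/n)^{1/(2m+2)}+n^{-1/(4m+2)},$$
uniformly in $d\le n$. Over all networks of width $k$, it has the order $(d/n)^{1/(2k)}+n^{-1/(4k-2)}$.
\end{itemize}
Thus signed weights change the cost of dimension: the exponent $1/4$ for mixtures becomes $1/(2k)$. We also obtain the minimax rates in fixed dimension for the other two models. The cases that remain open are listed in Section \ref{sec:conc}.

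Several ideas come from earlier work. Comparing atomic measures through their moments follows \cite{heinrich,wu}, and estimating a subspace before working inside it follows \cite{doss}. We handle colliding neurons by Kergin interpolation, which Gass and Stecconi \cite{gass} used for colliding zeros of random fields. Two further steps are needed here. Second moments no longer control the distance of a signed measure from a subspace, and the conditional expectation of a tanh network given a subspace is no longer a tanh network. Lemma \ref{lem:proj} and Proposition \ref{prop:two} deal with these points.

Section \ref{sec:general} proves general inequalities for signed atomic measures. Section \ref{sec:nn} applies them to neural networks. Section \ref{sec:lower} gives the matching lower bounds, and Section \ref{sec:conc} closes with a discussion.

\section{Inverse Stability for Signed Atomic Measures}\label{sec:general}
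Fix an integer $P$ and a closed ball $\B\subset\R^D$ centered at the origin. By an \emph{atomic measure} we mean a signed measure with at most $P$ atoms, all in the interior of $\B$. We write $\rho(\chi)=\int\chi\,d\rho$, and $\norm{\chi}_r$ for the $C^r$ norm of $\chi$ on $\B$. Set
$$
M(\rho)=\max_{|\beta|<P}\abs{\rho(z^\beta)},\qquad
\norm{\rho}_W=\sup\{\rho(\varphi):\varphi\text{ is $1$-Lipschitz}\}.
$$
The second quantity is the Wasserstein (Kantorovich--Rubinstein) norm, and is used only when $\rho$ has total mass zero. In the lemmas of this section, $C$ depends only on $D$, $P$, $\B$ and the numbers $\gamma$ and $A$ below.

\begin{mydef}
Let $1\le p\le P$ and $\gamma>0$. An atomic measure is $(p,\gamma)$-crowded if every set of diameter less than $\gamma$ contains at most $p$ of its atoms.
\end{mydef}

If two subsets $I,I'$ of $\B$ are at distance at least $L$, mollifying the indicator of the $L/2$-neighborhood of $I$ gives a smooth function $\chi_I$ with
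\begin{equation}\label{eq:cut}
\chi_I=1\text{ on }I,\qquad \chi_I=0\text{ on }I',\qquad \norm{\chi_I}_r\le C_rL^{-r}.
\end{equation}
Our first inequality says that the smoothness required of a test function depends only on how many atoms can come together.

\begin{lemma}[Moment Inequality]\label{lem:basic}
If $\rho$ is $(p,\gamma)$-crowded, then for every smooth $\chi$,
$$\abs{\rho(\chi)}\le C\norm{\chi}_{p-1}M(\rho).$$
For $p=P$ this holds for every atomic measure. In particular,
\begin{equation}\label{eq:mult}
M(\omega\rho)\le C\norm{\omega}_{P-1}M(\rho)\quad\text{for every smooth }\omega .
\end{equation}
\end{lemma}

\begin{proof}
For any $z_1,\dots,z_p\in\B$, the Kergin polynomial
$$
\sum_{r=0}^{p-1}\int_{\Delta_r}D^r\chi(\tau_0z_1+\dots+\tau_rz_{r+1})[z-z_1,\dots,z-z_r]\,d\tau
$$
agrees with $\chi$ at $z_1,\dots,z_p$ \cite{kergin,micchelli}. Here $\Delta_r$ is the standard simplex with total measure $1/r!$. This polynomial in $z$ has degree less than $p$, and its coefficients are at most $C\norm{\chi}_{p-1}$. This proves the inequality when $\rho$ has at most $p$ atoms. Taking $p=P$ and $\chi=z^\beta\omega$ gives (\ref{eq:mult}).

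In general, join two atoms when their distance is less than $\gamma/P$. Each connected component $I$ has diameter less than $\gamma$, so it has at most $p$ atoms. The restriction of $\rho$ to $I$ is $\chi_I\rho$, and $M(\chi_I\rho)\le CM(\rho)$ by (\ref{eq:cut}) and (\ref{eq:mult}). Apply the first case to each restriction and add.
\end{proof}

\begin{lemma}[From Smooth to Lipschitz Functions]\label{lem:tree}
Let $\rho$ have at most $2P$ atoms in $\B$, total mass zero and total variation at most $A$. Suppose that $1\le r\le P$ and $\abs{\rho(\chi)}\le E\norm{\chi}_r$ for all smooth $\chi$. Then $\norm{\rho}_W\le CE^{1/r}$.
\end{lemma}

\begin{proof}
Take a rooted minimum spanning tree on the atoms. For an edge $e$ from a parent $z_e$ to a child $z_e'$, let $L_e$ be its length and let $I_e$ consist of $z_e'$ and its descendants. Since the total mass is zero,
$$\rho(\varphi)=\sum_e[\varphi(z_e')-\varphi(z_e)]\,\rho(I_e).$$
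By minimality of the tree, $I_e$ is at distance at least $L_e$ from the other atoms. Hence (\ref{eq:cut}) gives
$$L_e\abs{\rho(I_e)}\le L_e\min\{A,CEL_e^{-r}\}\le A^{1-1/r}(CE)^{1/r}.$$
Summing over the edges completes the proof.
\end{proof}

The difference of two $(q,\gamma)$-crowded measures can have $2q$ atoms in one cluster, so the two lemmas give it the exponent $1/(2q-1)$. The exponent is better when one measure is a projection of the other.

\begin{lemma}[Distance to a Subspace]\label{lem:proj}
Let $\pi$ be the orthogonal projection onto a subspace $V$. Let $\mu$ be $(q,\gamma)$-crowded with total variation at most $A$, and let $\pi\mu$ be its image under $\pi$. If $\mu'$ is supported on $V$ and $\mu-\mu'$ is atomic, then
$$\norm{\mu-\pi\mu}_W\le CM(\mu-\mu')^{1/q}.$$
\end{lemma}

\begin{proof}
Write $z=(t,s)$ in orthonormal coordinates of $V\oplus V^\perp$. For smooth $\chi$,
$$
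\chi(t,s)-\chi(t,0)=\sum_is_i\chi_i(t,s),\qquad \chi_i(t,s)=\int_0^1(\partial_{s_i}\chi)(t,\tau s)\,d\tau ,
$$
and $\norm{\chi_i}_{q-1}\le C\norm{\chi}_q$. The measure $s_i\mu$ is $(q,\gamma)$-crowded and equals $s_i(\mu-\mu')$. By Lemma \ref{lem:basic} and (\ref{eq:mult}),
$$
\abs{(\mu-\pi\mu)(\chi)}\le\sum_i\abs{(s_i\mu)(\chi_i)}\le C\norm{\chi}_qM(\mu-\mu').
$$
Now apply Lemma \ref{lem:tree} with $r=q$.
\end{proof}

It remains to bound the moments by quantities that can be observed. A \emph{point distribution} on a set $Z$ is a finite linear combination of the functionals $\chi\mapsto\partial^\beta\chi(z)$ with $z\in Z$. A measure or distribution is \emph{odd} if it changes sign under $z\mapsto-z$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\rho_i$ be atomic measures with $M(\rho_i)\le1$ whose atoms converge to interior points of $\B$. Then there is a point distribution $T$ on the set of limit points such that, along a subsequence, $\rho_i(\chi)\to T(\chi)$ for every $\chi$ that is smooth near these points.
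\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, the sequence is bounded in the dual of the separable space $C^{P-1}(\B)$, so it has a weak-$*$ convergent subsequence. The limit is a distribution supported on the finitely many limit points, and is therefore a point distribution. A function that is smooth only near these points is handled by a cutoff.
\end{proof}

\begin{thm}\label{thm:general}
Let $Z=-Z$ be a compact subset of the interior of $\B$, and let $\phi_1,\phi_2,\dots$ be smooth near $Z$. Suppose that no nonzero odd point distribution on $Z$ annihilates all the $\phi_j$. Then there are $N$ and $C$ such that every odd atomic measure $\rho$ on $Z$ satisfies
$$M(\rho)\le C\max_{j\le N}\abs{\rho(\phi_j)}.$$
\end{thm}

\begin{proof}
Otherwise there are odd atomic measures $\rho_i$ with $M(\rho_i)=1$ and $\max_{j\le i}|\rho_i(\phi_j)|\le1/i$. Pass to a subsequence along which the atoms converge. The limit $T$ from Lemma \ref{lem:compact} is odd and annihilates every $\phi_j$. It also has $\max_{|\beta|<P}|T(z^\beta)|=1$, which is a contradiction.
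\end{proof}

\section{Neural networks}\label{sec:nn}
We consider networks with one hidden layer,
$$
f_\theta(x)=\sum_{j=1}^k\alpha_j\tanh(w_j^Tx+b_j),\qquad z_j=(w_j,b_j),\qquad\theta\in\Theta=([-B,B]\times Z)^k .
$$
Here $B>1$, $x\in\R^d$, and $Z$ is one of the sets
\begin{align*}
Z_0&=\{|w|\le B,\ b=0\},\\
Z_1&=\{1/B\le|w|\le B,\ b=0\},\\
Z_2&=\{1/B\le|w|\le B,\ |b|\le B\}.
\end{align*}
We regard $Z_0$ and $Z_1$ as subsets of $\R^d$. The input $X$ has finite moments of all orders, and its support has nonempty interior. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the $L_2$ norm and inner product under the law of $X$.

The neurons are recorded, up to permutations and sign changes, by the odd measure
$$\mu_\theta=\frac12\sum_{j=1}^k\alpha_j(\delta_{z_j}-\delta_{-z_j}),\qquad\text{so that}\qquad f_\theta(x)=\int\tanh(w^Tx+b)\,d\mu_\theta(w,b).$$
As for mixtures, our loss is
$$W(\theta,\theta')=\norm{\mu_\theta-\mu_{\theta'}}_W .$$
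It is the least cost of transporting outer weight so as to turn one network into the other. It is at most $4kB^2$. We use Section \ref{sec:general} with $P=4k$ and a ball $\B$ of radius $2B+B^2$.

\subsection{Minimal networks and their moments}
A network is minimal if no network with fewer units has the same input-output map. By Sussmann's theorem \cite{sussmann}, this holds exactly when all $\alpha_j$ and $w_j$ are nonzero and the points $\pm z_j$ are distinct. We use a quantitative form of this condition.

\begin{mydef}
Let $0<\gamma\le1/B$. A network $f_0$ with units $(\alpha_i^0,z_i^0)$, $1\le i\le k_0$, is $\gamma$-regular if
\begin{enumerate}
\item $\gamma\le|\alpha_i^0|\le B-\gamma$ for all $i$;
\item the $2k_0$ points $\pm z_i^0$ are at least $8\gamma$ apart;
\item $(w,b_i^0)\in Z$ whenever $|w-w_i^0|\le\gamma$.
\end{enumerate}
\end{mydef}

Every minimal network that satisfies the inequality constraints strictly is $\gamma$-regular for some $\gamma$. From now on $f_0$ is $\gamma$-regular with $1\le k_0\le k$. Its measure is $\mu_0$, and
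$$m=k-k_0,\qquad\Theta^*=\{\theta\in\Theta:f_\theta=f_0\}.$$

Constants may depend on $k$, $B$, $\gamma$ and the law of $X$. \emph{When $X\sim\mathcal N(0,I_d)$, they do not depend on $d$.} Indeed, each deterministic inequality below involves at most three networks. We prove it in the span of their inner weights, which has dimension at most $3k$, and take moments in orthonormal coordinates of that span. The projection of $X$ on the span is again standard Gaussian, and $W$ is unchanged.

The next lemma covers smoothed activations, which will appear when we condition on a subspace. Let $G$ be standard normal and put $\sigma_v(y)=\E\tanh(y+\sqrt vG)$ for $v\ge0$. The case in which all $v_j=0$ is contained in \cite{bioli} and extends \cite{sussmann,fukumizu}. The arithmetic step in the proof is a Fourier version of the comparison of poles used in \cite{fefferman,fukumizu}.

\begin{lemma}[Independence]\label{lem:indep}
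Let $(t_j,b_j,v_j)$ be finitely many triples with $t_j\in\R^d\setminus\{0\}$, $b_j\in\R$ and $v_j\ge0$. Suppose that they are distinct up to the sign of $(t_j,b_j)$. If the $Q_{jl}$ are polynomials and the finite sum
$$\sum_{j,l}Q_{jl}(x)\,\sigma_{v_j}^{(l)}(t_j^Tx+b_j)$$
is a polynomial, then all the $Q_{jl}$ vanish.
\end{lemma}

\begin{proof}
For $u$ outside finitely many hyperplanes, the triples $(u^Tt_j,b_j,v_j)$ satisfy the hypothesis in dimension one. By restricting to the lines $\R u$, we may assume $d=1$. Since $\sigma_v$ is odd, we may also assume $t_j>0$.

We take Fourier transforms of tempered distributions and restrict them to $\xi>0$. Polynomials contribute nothing there. The transform of $\tanh$ is $-\mathrm i\pi/\sinh(\pi\xi/2)=-2\pi\mathrm i\sum_he^{-h\pi\xi/2}$, where $h$ runs over the odd positive integers. So the transform of $\sigma_{v_j}^{(l)}(t_jx+b_j)$ is a nonzero multiple of
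$$
\xi^le^{-\kappa_j\xi^2}\sum_he^{-\lambda_{jh}\xi},\qquad \kappa_j=\frac{v_j}{2t_j^2},\qquad\lambda_{jh}=\frac{h\pi/2-\mathrm ib_j}{t_j}.
$$
Multiplication by $x$ acts as $\mathrm i\,d/d\xi$. Therefore
\begin{equation}\label{eq:fourier}
\sum_je^{-\kappa_j\xi^2}\sum_hR_j(h,\xi)e^{-\lambda_{jh}\xi}=0,\qquad\xi>0,
\end{equation}
for polynomials $R_j$ in two variables. Suppose that some $Q_{jl}\ne0$, and let $a$ be the largest degree among $Q_{j0},Q_{j1},\dots$. The coefficient of $h^a\xi^l$ in $R_j$ is a nonzero multiple of the coefficient of $x^a$ in $Q_{jl}$. Hence $R_j\neq0$.

Among the indices with $R_j\ne0$, let $\mathcal J$ be those with the smallest $\kappa_j$. By (\ref{eq:fourier}), the series $\sum_{j\in\mathcal J}\sum_hR_j(h,\xi)e^{-\lambda_{jh}\xi}$ decays faster than every exponential as $\xi\to\infty$. After equal exponents are collected, all its polynomial coefficients must vanish. Otherwise the surviving exponents with the smallest real part, and the highest power of $\xi$ among them, would give a nonzero finite trigonometric sum that tends to zero.

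Choose $j\in\mathcal J$ with the largest $t_j$, and suppose that $\lambda_{jh}=\lambda_{j'h'}$ for another $j'\in\mathcal J$. Then $t_{j'}<t_j$, because equality would force $b_{j'}=b_j$ and $v_{j'}=v_j$. Thus $h'/h=t_{j'}/t_j\in(0,1)$, which for a given $j'$ is possible for at most one prime $h$. It follows that $R_j(h,\cdot)=0$ for all large primes $h$. So $R_j=0$, a contradiction.
\end{proof}

Let $H_\beta$ denote the Hermite polynomials, normalized so that $\ip{g}{H_\beta}=\E\,\partial^\beta g(X)$ for standard Gaussian $X$.

\begin{prop}\label{prop:moments}
For $\theta,\theta'\in\Theta$, put $\rho=\mu_\theta-\mu_{\theta'}$ and $g=f_\theta-f_{\theta'}$. Then
$$C^{-1}\norm{g}\le M(\rho)\le C\norm{g}.$$
If $X$ is standard Gaussian, there is $N=N(k,B)$ such that $M(\rho)\le C\max_{|\beta|\le N}\abs{\ip{g}{H_\beta}}$.
\end{prop}

\begin{proof}
Lemma \ref{lem:basic} gives $|g(x)|\le C(1+|x|)^{P-1}M(\rho)$, which proves the first inequality. For the other two, we apply Theorem \ref{thm:general} to
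$$\phi_j(w,b)=\E[\tanh(w^TX+b)\,e_j(X)].$$
Here the $e_j$ are either the functions $(r-|x-c|)_+$ with rational $r$ and $c$, or the Hermite polynomials in the Gaussian case. Since $\rho(\phi_j)=\ip{g}{e_j}$, only the hypothesis of that theorem has to be checked.

Let $T$ be an odd point distribution on $Z$ that annihilates all the $\phi_j$. Let $F(x)$ be the result of applying $T$ to $\tanh(w^Tx+b)$. Then $F$ is analytic, has polynomial growth and is orthogonal to all the $e_j$. So $F$ vanishes on the support of $X$, and hence everywhere. We have
$$\partial_w^a\partial_b^c\tanh(w^Tx+b)=x^a\tanh^{(|a|+c)}(w^Tx+b).$$
Opposite points contribute equally to $F$, and the origin, which belongs only to $Z_0$, contributes a polynomial. By Lemma \ref{lem:indep}, $T$ is supported at the origin. There it involves only derivatives in $w$ of odd order. All odd Taylor coefficients of $\tanh$ are nonzero, so $T=0$.
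\end{proof}

In particular, $\theta\in\Theta^*$ if and only if $\mu_\theta=\mu_0$. Next we show that $k_0$ units are tied to the true neurons, so that only $m$ are free to form clusters.

\begin{lemma}\label{lem:anchor}
There is $r_0>0$ such that the following holds whenever $\norm{f_\theta-f_0}\le2r_0$.
\begin{enumerate}
\item For $Z_1$ and $Z_2$, $\mu_\theta$ is $(m+1,\gamma)$-crowded and $\mu_\theta-\mu_0$ is $(m+2,\gamma)$-crowded.
\item For $Z_0$, the same holds with $\max\{m+1,2m\}$ and $\max\{m+2,2m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If no point $\pm z_j$ is within $\gamma$ of $z_i^0$, then (\ref{eq:cut}), Lemma \ref{lem:basic} and Proposition \ref{prop:moments} give $\gamma/2\le|\alpha_i^0|/2\le C\norm{f_\theta-f_0}$. This is impossible for small $r_0$. So we can choose one such unit for each $i$, and these $k_0$ units are distinct. Their points $\pm z_j$ are at least $6\gamma$ apart and at least $3\gamma$ from the origin.

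Let $S$ have diameter less than $\gamma$. If $S$ contains no pair $\{z_j,-z_j\}$, it contains at most one point of the chosen units, at most $m$ points of the other units, and at most one atom of $\mu_0$. If $S$ contains such a pair, then $Z=Z_0$ and $S$ lies within $2\gamma$ of the origin. In that case it contains only points of the other $m$ units, of which there are at most $2m$.
\end{proof}

\subsection{The \L ojasiewicz exponent}
\begin{thm}\label{thm:loj}
Let $m\ge1$. Put $p=m+2$ for $Z_1$ and $Z_2$, and $p=\max\{m+2,2m\}$ for $Z_0$. Then (\ref{eq:loj}) holds for all $\theta\in\Theta$ with $\nu=2p$.
\end{thm}

\begin{proof}
Let $\delta=\norm{f_\theta-f_0}^{1/p}$. We must find a point of $\Theta^*$ within $C\delta$ of $\theta$. Since $\Theta$ is bounded, we may assume that $\delta$ is positive and smaller than a fixed constant.

Join two of the points $\pm z_j$, $\pm z_i^0$ when their distance is less than $\delta$. Each component $I$ has diameter less than $4k\delta$, so it contains at most one atom of $\mu_0$. By (\ref{eq:cut}), Lemmas \ref{lem:basic} and \ref{lem:anchor} and Proposition \ref{prop:moments},
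\begin{equation}\label{eq:mass}
\abs{(\mu_\theta-\mu_0)(I)}\le C\delta^{-(p-1)}\norm{f_\theta-f_0}=C\delta .
\end{equation}
The map $z\mapsto-z$ permutes the components, and there are two cases.
\begin{itemize}
\item[] Case 1. $I=-I$.\\
Then $I$ lies within $4k\delta$ of the origin. So $Z=Z_0$ and $I$ contains no atom of $\mu_0$. Set $z_j=0$ for the units in $I$.
\item[] Case 2. $I\cap(-I)=\emptyset$.\\
We treat $I$ and $-I$ together. For each unit with $z_j\in I\cup(-I)$, choose the sign $e_j$ with $e_jz_j\in I$. Move all the points $e_jz_j$ to one point of $I$, namely to the atom of $\mu_0$ if $I$ contains one. By (\ref{eq:mass}), $\sum_je_j\alpha_j$ is within $C\delta$ of $2\mu_0(I)$. The sum is not empty, since $|\alpha_i^0|\ge\gamma$. Also $|2\mu_0(I)|\le B$. We can therefore change these $\alpha_j$ by at most $C\delta$, inside $[-B,B]$, so that the sum equals $2\mu_0(I)$.
\end{itemize}
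The new parameter lies in $\Theta$, is within $C\delta$ of $\theta$, and has the measure $\mu_0$.
\end{proof}

This gives an explicit rate for penalized least squares. The comparison with the nearest true parameter in the proof is the argument of \cite{dinh,shen}.

\begin{cor}
In the setting of Theorem \ref{thm:loj}, let $X$ have compact support. Let $Y_i=f_0(X_i)+\epsilon_i$, $1\le i\le n$, be i.i.d.\ observations whose errors are independent of the inputs and have mean zero and finite variance. Let $J$ be Lipschitz on $\Theta$, and let $\hat\theta_n$ minimize $\frac1n\sum_i(Y_i-f_\theta(X_i))^2+\lambda_nJ(\theta)$ over $\Theta$. Then
$$\dist(\hat\theta_n,\Theta^*)=O_P\left(n^{-1/\nu}+\lambda_n^{1/(\nu-1)}\right).$$
\end{cor}

\begin{proof}
Consider the functions $g=(f_\theta-f_0)/\norm{f_\theta-f_0}$. By Lemma \ref{lem:basic} and Proposition \ref{prop:moments}, their derivatives of each order are uniformly bounded on a ball containing the support of $X$. So $g$ and $g^2$ lie in a bounded subset of a Sobolev space with a bounded reproducing kernel. It follows that $\frac1n\sum_i\epsilon_ig(X_i)$ and $\frac1n\sum_ig(X_i)^2-1$ are $O_P(n^{-1/2})$ uniformly in $g$.

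Put $E=\|f_{\hat\theta_n}-f_0\|$ and $\Delta=\dist(\hat\theta_n,\Theta^*)$. Comparing $\hat\theta_n$ with the nearest point of $\Theta^*$ gives
$$E^2/2\le O_P(n^{-1/2})E+C\lambda_n\Delta$$
with probability tending to one. Hence $\Delta^\nu\le CE^2\le O_P(1/n)+C\lambda_n\Delta$, which implies the claim.
\end{proof}

\subsection{Estimating the neurons in high dimension}
In this subsection we observe $n$ i.i.d.\ pairs from the model
\begin{equation}\label{eq:model}
Y=f_\theta(X)+\epsilon,\qquad X\sim\mathcal N(0,I_d),\qquad\epsilon\sim\mathcal N(0,1),\qquad d\le n,
\end{equation}
with $\epsilon$ independent of $X$. The function $f_\theta$ can be estimated to accuracy $\sqrt{d/n}$, but its Hermite coefficients along a given subspace can be estimated to accuracy $n^{-1/2}$. The next inequality shows that only the second error carries the worse exponent.

\begin{prop}\label{prop:two}
Let $Z=Z_1$. There is $N'=N'(k,B)$ with the following property. Let $V$ be the span of the inner weights of some $\vartheta\in\Theta$, and let $H_\beta^V$ be the Hermite polynomials in orthonormal coordinates of $V$. If $\mu_\theta$ and $\mu_{\theta'}$ are $(q,\gamma)$-crowded with $q\le k$, then
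$$
W(\theta,\theta')\le C\big(\norm{f_\theta-f_\vartheta}+\norm{f_{\theta'}-f_\vartheta}\big)^{\frac1q}
+C\max_{|\beta|\le N'}\abs{\ip{f_\theta-f_{\theta'}}{H^V_\beta}}^{\frac1{2q-1}} .
$$
\end{prop}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $V$, and let $\rho$ be the image of $\mu_\theta-\mu_{\theta'}$ under
$$w\mapsto(t,v)=(\pi w,|w-\pi w|^2).$$
It is odd in $t$ and is supported on $\{v\ge0,\ B^{-2}\le|t|^2+v\le B^2\}$. The conditional expectation of $\tanh(w^TX)$ given $\pi X=x$ is $\sigma_v(t^Tx)$. Its Hermite coefficients are
$$\phi_\beta(t,v)=t^\beta c_{|\beta|}(|t|^2+v),\qquad c_l(r)=\E\tanh^{(l)}(\sqrt rG).$$
Thus $\ip{f_\theta-f_{\theta'}}{H_\beta^V}=\rho(\phi_\beta)$. Each $c_l$ is analytic on $r>0$, being the integral of a bounded function against the $\mathcal N(0,r)$ density.

Fix a smooth function $\omega_0(v)$ that equals $1$ for $v\le1/(4B^2)$ and $0$ for $v\ge1/(2B^2)$. The first two steps prove that, for some $N'$,
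\begin{equation}\label{eq:claim}
M(\omega_0\rho)\le C\max_{|\beta|\le N'}\abs{\rho(\phi_\beta)} .
\end{equation}
Since $\dim V\le k$, we may fix this dimension.

\emph{Step 1: neurons almost orthogonal to $V$.} The functions
$$F_\beta(a,\tau,r)=\sum_{j=1}^Pa_j\tau_j^\beta c_{|\beta|}(r_j)$$
are analytic near the compact box $|a_j|\le1$, $\tau_j\in[-1,1]^{\dim V}$, $B^{-2}\le r_j\le B^2$. The ring of germs of real analytic functions along a compact box is Noetherian \cite{frisch}. So there is $N_0$ such that the $F_{\beta'}$ with $|\beta'|\le N_0$ generate the ideal of all the $F_\beta$. Hence $|F_\beta|\le C_\beta\max_{|\beta'|\le N_0}|F_{\beta'}|$ on the box, and by homogeneity this holds for all $a$.

Let $\rho''$ be a part of $\rho$ whose atoms satisfy $|t|\le\lambda$, where $0<\lambda\le1$. Writing $t_j=\lambda\tau_j$ gives $\rho''(\phi_\beta)=\lambda^{|\beta|}F_\beta$. Therefore
\begin{equation}\label{eq:flat}
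\abs{\rho''(\phi_\beta)}\le C_\beta\lambda\max_{|\beta'|\le N_0}\abs{\rho''(\phi_{\beta'})}\qquad\text{for }|\beta|>N_0 .
\end{equation}

\emph{Step 2: proof of (\ref{eq:claim}).} If (\ref{eq:claim}) fails, there are measures $\rho_i$ of the above form with $M(\omega_0\rho_i)>i\max_{|\beta|\le i}|\rho_i(\phi_\beta)|$. Pass to a subsequence along which the atoms converge. Write $\rho_i=\rho_i'+\rho_i''$, where $\rho_i''$ consists of the atoms with $t\to0$. Both parts are odd in $t$. For large $i$, $\omega_0$ vanishes on the atoms of $\rho_i''$, so $M(\omega_0\rho_i)\le CM(\rho_i')$ by (\ref{eq:mult}). Rescale the measures so that
\begin{equation}\label{eq:normal}
M(\rho_i')+\max_{|\beta|\le N_0}\abs{\rho_i''(\phi_\beta)}=1 .
\end{equation}
Then $\rho_i(\phi_\beta)\to0$ for every $\beta$. By Lemma \ref{lem:compact}, a subsequence of $\rho_i'$ converges to a point distribution $T$ on $\{t\ne0,\ v\ge0\}$ that is odd in $t$. By (\ref{eq:flat}), $T(\phi_\beta)=0$ for $|\beta|>N_0$.

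Apply $T$ to $\sigma_v(t^Tx)$. By the heat equation,
$$\partial_t^a\partial_v^c\,\sigma_v(t^Tx)=2^{-c}x^a\sigma_v^{(|a|+2c)}(t^Tx),$$
with one-sided derivatives at $v=0$. The resulting function of $x$ has polynomial growth and Hermite coefficients $T(\phi_\beta)$, so it is a polynomial. Different pairs $(a,c)$ give different pairs $(a,|a|+2c)$, and Lemma \ref{lem:indep} yields $T=0$. Then $M(\rho_i')\to0$, and $\rho_i''(\phi_\beta)=\rho_i(\phi_\beta)-\rho_i'(\phi_\beta)\to0$ for every $\beta$. This contradicts (\ref{eq:normal}).

\emph{Step 3: splitting a test function.} Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Take a smooth $\omega(v)$ with $\omega(0)=1$ and $\omega(v)=0$ for $v\ge\gamma^2/16$, and write
$$\varphi(w)=\psi(w)+\omega(|w-\pi w|^2)\,\varphi(\pi w).$$
The function $\psi$ is $C$-Lipschitz on $\B$ and vanishes on $V$. By Lemma \ref{lem:proj} with $\mu'=\mu_\vartheta$ and Proposition \ref{prop:moments},
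$$\abs{\mu_\theta(\psi)}=\abs{(\mu_\theta-\pi\mu_\theta)(\psi)}\le C\norm{f_\theta-f_\vartheta}^{1/q},$$
and the same holds for $\theta'$.

The second term contributes at most $\norm{\omega\rho}_W$ to $(\mu_\theta-\mu_{\theta'})(\varphi)$. The measure $\omega\rho$ has total mass zero, and its atoms come from neurons with $|w-\pi w|<\gamma/4$. If such neurons have projections less than $\gamma/2$ apart, they are less than $\gamma$ apart. So $\omega\rho$ is $(2q,\gamma/2)$-crowded. Since $\omega=\omega\omega_0$, Lemmas \ref{lem:basic} and \ref{lem:tree} give
$$\norm{\omega\rho}_W\le CM(\omega_0\rho)^{1/(2q-1)}.$$
Together with (\ref{eq:claim}), this proves the proposition.
\end{proof}

We can now state the upper bounds. With $r_0$ as in Lemma \ref{lem:anchor}, let
$$\mathcal U(f_0)=\{\theta\in\Theta:\norm{f_\theta-f_0}\le r_0\}.$$

\begin{thm}\label{thm:upper}
Consider the model (\ref{eq:model}). There are estimators $\hat\theta$ and $\hat\vartheta$, which use only the data, $k$, $B$ and $Z$, such that the following holds for every $\gamma$-regular $f_0$.
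\begin{enumerate}
\item For $Z_1$,
\begin{align*}
\sup_{\theta\in\mathcal U(f_0)}\E_\theta W(\hat\theta,\theta)&\le C\left[(d/n)^{\frac1{2m+2}}+n^{-\frac1{4m+2}}\right],\\
\sup_{\theta\in\Theta}\E_\theta W(\hat\theta,\theta)&\le C\left[(d/n)^{\frac1{2k}}+n^{-\frac1{4k-2}}\right].
\end{align*}
\item The risk $\sup_{\theta\in\mathcal U(f_0)}\E_\theta W(\hat\vartheta,\theta)$ is at most $C(d/n)^{1/(4m+2)}$ for $Z_2$. It is at most $C(d/n)^{1/(8m-2)}$ for $Z_0$ and $m\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\eta=\sqrt{d/n}$. Since $W$ is bounded, we may assume that $\eta$ is smaller than a constant depending on $k$ and $B$. Split the sample into two halves. All minimizers below are chosen measurably.

\emph{The pilot estimator.} Let $g$ be the difference of two networks. For a unit vector $u$,
$$\ip{g}{H_l(u^T\cdot)}=\sum_{|\beta|=l}\frac{l!}{\beta!}u^\beta\ip{g}{H_\beta}.$$
Apply Proposition \ref{prop:moments} in the span of the inner weights of $g$. In that bounded dimension all norms on polynomials of degree at most $N$ are equivalent, so
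\begin{equation}\label{eq:slice}
\norm{g}\le C\max_{l\le N}\sup_{|u|=1}\abs{\ip{g}{H_l(u^T\cdot)}} .
\end{equation}
By polarization, the Lipschitz constant of a homogeneous polynomial of degree $l$ on the unit ball is at most $C_l$ times its supremum there, in any dimension. At the cost of a factor $2$, we may therefore restrict $u$ in (\ref{eq:slice}) to a net of fixed mesh. The number of pairs $(l,u)$ is then at most $e^K$, where $K$ is an integer with $3\le K\le Cd$.

For each pair, $YH_l(u^TX)$ has mean $\ip{f_\theta}{H_l(u^T\cdot)}$ and bounded variance. Estimate this mean by the median of the means of $K$ equal blocks of the first half sample (see \cite{lugosi}). By Chebyshev's inequality, a block mean has error above $C\tau\eta$ with probability at most $\tau^{-2}$. So for $\tau\ge1$, the largest error of the medians exceeds $C\tau\eta$ with probability at most $e^K2^K\tau^{-K}$. Its expectation is therefore at most $C\eta$.

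Let $\hat\vartheta\in\Theta$ minimize the largest discrepancy between $\ip{f_{\hat\vartheta}}{H_l(u^T\cdot)}$ and these medians. The triangle inequality and (\ref{eq:slice}) give
\begin{equation}\label{eq:pilot}
\sup_{\theta\in\Theta}\E_\theta\|f_{\hat\vartheta}-f_\theta\|\le C\eta .
\end{equation}

\emph{Proof of 2.} Let $\theta\in\mathcal U(f_0)$, and put $p=2m+2$ for $Z_2$ and $p=4m$ for $Z_0$. If $\|f_{\hat\vartheta}-f_\theta\|\le r_0$, then $\mu_{\hat\vartheta}-\mu_\theta$ is $(p,\gamma)$-crowded by Lemma \ref{lem:anchor}. Lemmas \ref{lem:basic} and \ref{lem:tree} and Proposition \ref{prop:moments} then give
$$W(\hat\vartheta,\theta)\le C\|f_{\hat\vartheta}-f_\theta\|^{1/(p-1)}.$$
This also holds when $\|f_{\hat\vartheta}-f_\theta\|>r_0$, because $W$ is bounded. Now use (\ref{eq:pilot}) and Jensen's inequality.

\emph{Proof of 1.} Let $V$ be the span of the inner weights of $\hat\vartheta$. Let $\hat h_\beta$ be the average of $YH^V_\beta(X)$ over the second half sample. Define $\hat\theta$ as a minimizer over $\Theta$ of
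$$
\mathcal D(\theta')=\eta^{-1}\|f_{\theta'}-f_{\hat\vartheta}\|+\sqrt n\max_{|\beta|\le N'}\abs{\ip{f_{\theta'}}{H^V_\beta}-\hat h_\beta}.
$$
Given the first half sample, the $\hat h_\beta$ are boundedly many unbiased estimators with variance at most $C/n$. Together with (\ref{eq:pilot}), this shows that $\E_\theta\mathcal D(\theta)\le C$.

Let $\theta\in\mathcal U(f_0)$ and $q=m+1$. If $\|f_{\hat\theta}-f_\theta\|\le r_0$, both $\mu_{\hat\theta}$ and $\mu_\theta$ are $(q,\gamma)$-crowded. Since $\mathcal D(\hat\theta)\le\mathcal D(\theta)$, Proposition \ref{prop:two} gives
$$W(\hat\theta,\theta)\le C[\eta\mathcal D(\theta)]^{1/q}+C[n^{-1/2}\mathcal D(\theta)]^{1/(2q-1)} .$$
Otherwise $2\eta\mathcal D(\theta)>r_0$, and the same bound holds because $W$ is bounded. Jensen's inequality gives the local bound. Finally, every $\mu_\theta$ on $Z_1$ is $(k,1/B)$-crowded, so the same argument with $q=k$ gives the global bound.
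\end{proof}

\section{Lower Bounds}\label{sec:lower}
To show that the exponents are sharp, we construct networks that are far apart in their weights and close as functions. For a unit vector $u$, let
$$g_y(x)=\tanh\big((w_1^0+yu)^Tx+b_1^0\big),\qquad\text{so that}\qquad|\partial_y^rg_y(x)|\le C_r|u^Tx|^r .$$
We use two constructions.

\emph{Splitting a neuron.} Let $y_0,\dots,y_m$ be distinct numbers in $(0,\gamma]$, with Lagrange basis polynomials $\ell_0,\dots,\ell_m$. Replace the first unit $\alpha_1^0g_0$ of $f_0$ by $\alpha_1^0\sum_j\ell_j(0)g_{y_j}$. The new network $f$ has $k$ units, and the remainder formula for Lagrange interpolation gives
\begin{equation}\label{eq:split}
\norm{f-f_0}\le Cy_0y_1\cdots y_m .
\end{equation}

\emph{Cancelling near the origin.} For $r\ge1$, take a nonzero solution $a\in[-1,1]^r$ of the equations $\sum_{j=1}^ra_jj^{2l-1}=0$, $1\le l<r$. Every $a_j$ is nonzero, by the Vandermonde determinant. Since $\tanh$ is odd, Taylor's theorem gives
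\begin{equation}\label{eq:cancel}
\Big\|\sum_{j=1}^ra_j\tanh(j\delta\,u^T\cdot)\Big\|\le C\delta^{2r-1}.
\end{equation}

\subsection{The exponent}
\begin{thm}
In the setting of Theorem \ref{thm:loj}, (\ref{eq:loj}) fails for every $\nu<2p$.
\end{thm}

\begin{proof}
Suppose that all outer weights of $\theta$ are at least $c\delta$ in absolute value, and that the $2k$ points $\pm z_j$ are at least $c\delta$ apart. Then the measure of every parameter within $c\delta/4$ of $\theta$ has $2k>2k_0$ atoms. Hence $\dist(\theta,\Theta^*)\ge c\delta/4$. It suffices to find such $\theta\in\Theta$ with $\norm{f_\theta-f_0}\le C\delta^p$ for all small $\delta$.

Split the first neuron with $y_0=\delta^2$ and $y_j=j\delta$ for $1\le j\le m$. Then $\ell_0(0)=1+O(\delta)$, and $|\ell_j(0)|$ has exact order $\delta$ for $j\ge1$. By (\ref{eq:split}), $\norm{f_\theta-f_0}\le C\delta^{m+2}$.

For $Z_0$, we may instead add to $f_0$ the units $\delta a_j\tanh(j\delta u^Tx)$, $1\le j\le m$. By (\ref{eq:cancel}) with $r=m$, $\norm{f_\theta-f_0}\le C\delta^{2m}$.
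\end{proof}

\subsection{The minimax rate}
\begin{thm}\label{thm:lower}
Consider the model (\ref{eq:model}) and a $\gamma$-regular $f_0$. There is $c=c(k,B,\gamma)>0$ such that, for each of $Z_0$, $Z_1$ and $Z_2$ and every estimator $\tilde\theta$,
$$\sup_{\theta\in\mathcal U(f_0)}\E_\theta W(\tilde\theta,\theta)\ge c\left[(d/n)^{\frac1{2m+2}}+n^{-\frac1{4m+2}}\right].$$
For $Z_0$ and $m\ge1$, the left side is also at least $cn^{-1/(8m-2)}$.
\end{thm}

\begin{proof}
The Kullback--Leibler divergence between the laws of the sample under $\theta$ and $\theta'$ is $n\norm{f_\theta-f_{\theta'}}^2/2$. We use Le Cam's two-point bound and Fano's inequality \cite[Chapter 2]{tsybakov}. Every network below is within $C\delta$ of $f_0$, and $\delta$ is at most a small constant, so its parameter lies in $\mathcal U(f_0)$.

\emph{The second term.} Replace the first unit of $f_0$ by
$$\alpha_1^0\,4^{-m}\sum_j\binom{2m+1}{j}g_{j\delta}.$$
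The sum runs over the even $j\in\{0,\dots,2m+1\}$ for $\theta$, and over the odd ones for $\theta'$. Each sum has $m+1$ units, whose outer weights add up to $\alpha_1^0$. The function $f_\theta-f_{\theta'}$ is a finite difference of order $2m+1$, so its norm is at most $C\delta^{2m+1}$. The test function $(\delta-|z-z_1^0|)_+$ shows that $W(\theta,\theta')\ge c\delta$. Le Cam's bound applies when $\delta$ is a small multiple of $n^{-1/(4m+2)}$.

\emph{The first term.} If $d$ is bounded, this term is at most a constant times the second. So let $d$ be large, and take $e^{cd}$ unit vectors that are at least $1/2$ apart. For each such $u$, let $\theta_u$ be obtained by splitting the first neuron in the direction $u$, with $y_0=a\delta$ and $y_j=j\delta$ for $1\le j\le m$. We have $1\le\ell_0(0)=1+O(a)$, and $\ell_j(0)=O(a)$ for $j\ge1$. Fix $a\in(0,1/2)$ so small that the outer weights lie in $[-B,B]$.

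For $u'\ne u$, the atom of $\mu_{\theta_u}$ with inner weight $w_1^0+a\delta u$ is at least $a\delta/2$ from every other atom of $\mu_{\theta_u}$ and from every atom of $\mu_{\theta_{u'}}$. A test function as above, centered at this atom, gives $W(\theta_u,\theta_{u'})\ge\gamma a\delta/4$. By (\ref{eq:split}), all pairwise divergences are at most $Cn\delta^{2m+2}$. Fano's inequality applies when $\delta$ is a small multiple of $(d/n)^{1/(2m+2)}$.

\emph{The bound for $Z_0$.} Use (\ref{eq:cancel}) with $r=2m$. Obtain $f_\theta$ by adding the first $m$ terms to $f_0$, and $f_{\theta'}$ by subtracting the last $m$ terms from $f_0$. Then $\norm{f_\theta-f_{\theta'}}\le C\delta^{4m-1}$. The test function $(\delta-|w-\delta u|)_+$ gives $W(\theta,\theta')\ge c\delta$. Le Cam's bound applies when $\delta$ is a small multiple of $n^{-1/(8m-2)}$.
\end{proof}

For $Z_1$, Theorems \ref{thm:upper} and \ref{thm:lower} match for all $d\le n$. Taking $k_0=1$ shows that the global rate is sharp as well. For $Z_2$ and $Z_0$ the two theorems match in every fixed dimension, with the rates $n^{-1/(4m+2)}$ and, for $m\ge1$, $n^{-1/(8m-2)}$.

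\section{Conclusion}\label{sec:conc}
The accuracy with which the weights of a shallow tanh network can be recovered is governed by the number of neurons that can form one cluster. Counting them gives the exact \L ojasiewicz exponent and the exact minimax rate. It also explains the difference from mixtures. With signed weights, $m+1$ neurons spread along an unknown direction can imitate one neuron up to an error of order $m+1$ in their spread. With positive weights, that direction is already visible in the second moment.

Some cases are not settled here. If the units have biases and the inner weights may also vanish, then every unit with $w=0$ is constant and the hypothesis of Theorem \ref{thm:general} fails. We have not determined the exponent in that case. For $Z_0$ and $Z_2$, our minimax bounds do not match when $d$ grows with $n$. Finally, the constants obtained by compactness are not explicit, and the pilot estimator uses a net of size exponential in $d$. We do not know whether the optimal rate can be attained in polynomial time.

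\begin{thebibliography}{99}
\bibitem{batenkov} D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. \emph{Information and Inference}, 10, 2021.
\bibitem{bioli} I. Bioli, I. C. Gonnella, C. Marcati and F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.
\bibitem{dinh} V. Dinh and L. S. T. Ho. Consistent feature selection for analytic deep neural networks. \emph{Advances in Neural Information Processing Systems}, 33, 2020.
\bibitem{doss} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51, 2023.
\bibitem{fefferman} C. Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10, 1994.
\bibitem{fornasier} M. Fornasier, T. Klock, M. Mondelli and M. Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589, 2022.
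\bibitem{frisch} J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Inventiones Mathematicae}, 4, 1967.
\bibitem{fukumizu} K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks}, 9, 1996.
\bibitem{gass} L. Gass and M. Stecconi. The number of critical points of a Gaussian field: finiteness of moments. \emph{Probability Theory and Related Fields}, 2024.
\bibitem{heinrich} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2018.
\bibitem{kergin} P. Kergin. A natural interpolation of $C^K$ functions. \emph{Journal of Approximation Theory}, 29, 1980.
\bibitem{lugosi} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Foundations of Computational Mathematics}, 19, 2019.
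\bibitem{micchelli} C. A. Micchelli and P. Milman. A formula for Kergin interpolation in $\R^k$. \emph{Journal of Approximation Theory}, 29, 1980.
\bibitem{petersen} P. Petersen, M. Raslan and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Foundations of Computational Mathematics}, 21, 2021.
\bibitem{shen} X. Shen and J. Lin. Consistency of neural networks with regularization. arXiv:2207.01538, 2022.
\bibitem{sussmann} H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 5, 1992.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wu} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.
\bibitem{zhong} K. Zhong, Z. Song, P. Jain, P. L. Bartlett and I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{International Conference on Machine Learning}, 2017.
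\end{thebibliography}

\end{document}
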